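# Beyond a Fixed Smoothing Level: Max–Min Logarithmic Smoothing and the Exact Price of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed logarithmic smoothing (Signed LS) tracks the cumulative value of adaptively chosen policies to within $\beta Q_t(\beta)+\beta^{-1}\log(2/\delta)$, where $Q_t(\beta)$ is a smoothed conditional second moment. The level $\beta$ is fixed in advance, although its best value depends on an unobserved random process. We introduce max–min logarithmic smoothing, which takes only $\delta$ as input. With probability $1-\delta$, its error is at most $\sqrt{2Q_t(\beta)\Lambda}+5\beta Q_t(\beta)$ for all $t$ and all $\beta\ge0$ at once, where $\Lambda$ is $\log(1/\delta)$ plus iterated-logarithm terms. The constant $\sqrt2$ and the iterated-logarithm rate are optimal. A second version satisfies the Signed LS bound for all $\beta$ at once, with confidence term $\kappa_\star\Lambda/\beta$. We determine $\kappa_\star\in(1.625,1.629)$ exactly and prove that no surrogate achieves a smaller constant. Both results come from a necessary and sufficient condition for fidelity bounds to be attainable together.

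## 1 Introduction

Importance weighting gives unbiased feedback about a target policy, but that feedback can be heavy-tailed. Logarithmic smoothing accepts some bias in return for exponential concentration [2]. Yun et al. [1] extend the operator to signed feedback. Their main theorem shows that the smoothed sum $S_t$ and the cumulative target value $V_t$ satisfy

$$|S_t-V_t|\le\beta Q_t(\beta)+\frac1\beta\log\frac2\delta\quad\text{for all }t\le T \tag{1}$$

with probability at least $1-\delta$, even when the policies depend on earlier rounds.

The guarantee holds for one $\beta$, chosen before sampling. Choosing it well requires the horizon and the future moments of the feedback. Under adaptive policies these moments are random and unobserved. Existing estimators with optimal constants under heavy tails need either i.i.d. data [3] or known moment bounds [4, 5]. This leads to the following question:

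*How much fidelity is lost when nothing is tuned?*

We determine the loss. At the level of leading constants, nothing is lost in the second-moment bound. A strictly positive amount is lost in (1), and we compute it.

**Contributions.**

- **Optimal fidelity without tuning.** One surrogate has error at most $\sqrt{2Q_t(\beta)\Lambda}+5\beta Q_t(\beta)$ for all $t$ and $\beta\ge0$ (Theorem 1). The leading constant of the tuned bound (1) drops from $2$ to $\sqrt2$. A variant depends on the conditional variance in place of the second moment (Corollary 1).
- **The exact price of using every $\beta$.** The bound (1) holds for all $\beta$ at once with confidence term $\kappa_\star\Lambda/\beta$ (Theorem 2). No smaller constant is possible (Proposition 1).
- **A criterion for attainable bounds.** Finitely many fidelity bounds with arbitrary penalties can be met together, with their nominal failure exponent, if and only if each pair satisfies a scalar inequality (Theorem 3). The bound (1) is a case with a single pair.

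## 2 Preliminaries

**Adaptive Off-Policy Bandits.** We use the model of [1] with an unlimited horizon. Let $\mathcal F_t$ be the history after round $t$, and put $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The behavior policy $\mu_t$ and target policy $\pi_t$ are determined by $\mathcal F_{t-1}$. A round reveals a context $x_t$, an action $a_t\sim\mu_t(\cdot|x_t)$ from a countable set, and a reward $R_t$. Define

$$\rho_t=\frac{\pi_t(a_t|x_t)}{\mu_t(a_t|x_t)},\qquad Y_t=\rho_tR_t,\qquad v_t=\mathbb E_{t-1}[Y_t],\qquad V_t=\sum_{\tau\le t}v_\tau .$$

**Assumption 1** (Coverage)**.** *Almost surely, $\pi_t(\cdot|x_t)\ll\mu_t(\cdot|x_t)$ for all $t$.*

**Assumption 2** (Reward range)**.** *Almost surely, $|R_t|\le1$ for all $t$.*

These assumptions are in force throughout and give $\mathbb E_{t-1}|Y_t|\le1$. Except in Corollary 1, our upper bounds use only that $Y_t$ is adapted and $\mathbb E_{t-1}|Y_t|<\infty$. A *surrogate* $S_t$ is any real statistic of the first $t$ rounds. It may be randomized and may depend on $\delta$ and the policies.

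**Notations.** A *penalty* is a Borel function $f:\mathbb R\to[0,\infty)$ with $f(0)=0$. For $\beta\ge0$, let

$$F_t[f]=\sum_{\tau\le t}\mathbb E_{\tau-1}[f(Y_\tau)],\qquad g_\beta(y)=\frac{y^2}{1+\beta|y|},\qquad g_\beta^\pm(y)=\mathbf 1\{\pm y>0\}\,g_\beta(y).$$

We write $Q_t(\beta)=F_t[g_\beta]$ and $Q_t^\pm(\beta)=F_t[g_\beta^\pm]$. Thus $Q_t(0)$ is the cumulative conditional second moment, which may be infinite. For $\delta\in(0,1)$ and $u>0$, let

$$\lambda(u)=\log\frac{|\log_2u|+9}{\delta},\qquad\Lambda(u)=\lambda(u)+5\log\lambda(u)+10 .$$

We read $u\Lambda(u)$ as $0$ at $u=0$ and as $\infty$ at $u=\infty$.

**Signed LS.** The surrogate in (1) is $\sum_{\tau\le t}\psi_\beta(Y_\tau)$, where $\psi_\beta(y)=\operatorname{sgn}(y)\beta^{-1}\log(1+\beta|y|)$.

## 3 Beyond a Fixed Level: Max–Min Logarithmic Smoothing

Signed LS controls underestimation and overestimation at the same scale. We build one operator for each *pair* of scales and then combine the resulting sums.

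**Compatible rules.** A *rule* consists of a penalty and a nonnegative coefficient. At level $L$, a *lower rule* $(f,c)$ and an *upper rule* $(h,d)$ require, respectively,

$$V_t-S_t\le F_t[f]+cL\qquad\text{and}\qquad S_t-V_t\le F_t[h]+dL .$$

Let $k(p)=p-1-\log p\ge0$. For $A\ge0$, define

$$\Phi(A,x)=\inf_{p>0}\{px+Ak(p)\}.$$

This equals $A\log(1+x/A)$ if $A>0$ and $x>-A$, equals $0$ if $A=0\le x$, and equals $-\infty$ otherwise. It is positively homogeneous and nondecreasing in both arguments.

We call the two rules *compatible* if there are weights $A,B\ge0$ with $A+B\le c+d$ such that

$$\Phi\big(A,f(y)-y\big)+\Phi\big(B,h(y)+y\big)\ge0\quad\text{for all }y\in\mathbb R. \tag{2}$$

By the definition of $\Phi$, this is equivalent to

$$y(p-q)-pf(y)-qh(y)\le Ak(p)+Bk(q)\quad\text{for all }y\in\mathbb R,\ p,q>0. \tag{3}$$

The operator of the pair is $\psi(y)=\Phi(B,h(y)+y)$. Condition (2) is a version of Catoni's logarithmic sandwich [7] in which the two envelopes may have different scales. For $f=\beta g_\beta^+$, $h=\beta g_\beta^-$ and $A=B=1/\beta$, it holds with equality and gives $\psi=\psi_\beta$.

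**Max–min LS.** A *scale family* consists of penalties $(f_s,h_s)_{s>0}$, pointwise nonincreasing in $s$, such that $(f_s,s)$ and $(h_r,r)$ are compatible for all $s,r>0$. Fix weights $A_{s,r},B_{s,r}$ for each pair, and let $\psi_{s,r}$ be its operator. For $j\in\mathbb Z$ and $s>0$, put

$$\lambda_j=\log\frac{|j|+8}{\delta},\qquad N_j=\lfloor6\lambda_j\rfloor,\qquad\ell_j=\lambda_j+4\log\lambda_j+\tfrac92,$$

$$\Gamma(s)=\lambda(s)+4\log\lambda(s)+9 .$$

Given $s$ and $r$, let $j=\lceil\log_2\max\{s,r\}\rceil$. Round $s,r$ up to multiples $\bar s,\bar r$ of $2^j/N_j$. The max–min LS surrogate is

$$S_t=\sup_s\inf_rX_t(s,r),\qquad X_t(s,r)=\sum_{\tau\le t}\psi_{\bar s,\bar r}(Y_\tau)+A_{\bar s,\bar r}\,\ell_j-s\Gamma(s), \tag{4}$$

where $s,r$ range over the positive rationals. Restricting them to $K$ scales requires $K^2$ running sums and preserves the guarantee of Lemma A.2 at those scales. The max–min combination follows Juditsky and Nemirovski [8]. The allocation of confidence across scales is a form of stitching [9].

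## 4 Theoretical Analysis

We first give fidelity bounds for two scale families. We then characterize the attainable bounds and deduce optimality. Finally, we remove the tuning parameter from regret transfer. All proofs are in Appendix A.

### 4.1 Deviation Bounds without Tuning

#### 4.1.1 The Optimal Leading Constant

Let $\widehat S_t$ be the surrogate (4) for $f_s(y)=h_s(y)=\min\{y^2/(2s),\,5|y|\}$. Explicit weights appear in Appendix A.2.

**Theorem 1** (Tuning-free surrogate fidelity)**.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$ and all $\beta\ge0$,*

$$|\widehat S_t-V_t|\le\sqrt{2\,Q_t(\beta)\,\Lambda\big(Q_t(\beta)\big)}+5\beta Q_t(\beta).$$

Here $\beta$ appears only in the bound, so it can be chosen separately for each time and each sample path. At $\beta=0$, the theorem is a finite-time law of the iterated logarithm with the classical constant and no range term. Positive values of $\beta$ cover feedback with infinite variance.

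Bounded rewards also let us center the second moment. Let $U_\tau$ be the projection of $Y_\tau$ onto $[-1,1]$. Let $\check S_t$ be $\sum_{\tau\le t}U_\tau$ plus the surrogate $\widehat S_t$ computed from the sequence $Y_\tau-U_\tau$.

**Corollary 1** (Variance fidelity)**.** *Let $W_t=\max\{1,\sum_{\tau\le t}\operatorname{Var}_{\tau-1}(Y_\tau)\}$. With probability at least $1-2\delta$, for all $t$ with $W_t<\infty$,*

$$|\check S_t-V_t|\le2\sqrt{W_t\,\Lambda(W_t)}+\tfrac23\Lambda(W_t).$$

This has the form of Freedman's inequality [10]. Its linear term is set by the reward range, even though the importance ratios are unbounded.

#### 4.1.2 The Signed LS Bound at Every Level

Let $\kappa_\star$ be the minimum of $A+B$ over all $A,B\ge0$ satisfying

$$\Phi\Big(A,-\frac y{1+y}\Big)+\Phi(B,2y)\ge0\quad\text{for all }y>0. \tag{5}$$

Let $\widetilde S_t$ be the surrogate (4) for $f_s(y)=h_s(y)=y^2/(s/\kappa_\star+|y|)$.

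**Theorem 2** (Fidelity at every smoothing level)**.** *We have $1.625<\kappa_\star<1.629$. With probability at least $1-\delta$, for all $t\ge1$,*

$$|\widetilde S_t-V_t|\le\inf_{\beta>0}\Big\{\beta Q_t(\beta)+\frac{\kappa_\star}{\beta}\Lambda(\beta)\Big\}.$$

The coefficient of $\beta Q_t(\beta)$ is the same as in (1). Condition (5) expresses compatibility between the levels $\beta=1$ and $\beta\to\infty$. The main step of the proof shows that no other pair of levels is harder.

**Comparison with Signed LS.** Consider i.i.d. feedback with $0<m_2=\mathbb E[Y^2]<\infty$. For fixed $\beta$, the right side of (1) grows linearly in $t$. Tuning $\beta$ to a known $m_2$ and a single $t$ gives $2\sqrt{tm_2\log(2/\delta)}$. Theorem 1 gives $\sqrt{2tm_2\Lambda(tm_2)}$ at every $t$ without knowing $m_2$. The ratio of the two bounds tends to $\sqrt2$ when $\log(1/\delta)$ dominates the iterated logarithm. For moderate $\delta$, the lower-order terms in $\Lambda$ can outweigh this gain.

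If instead $\mathbb E_{\tau-1}[\rho_\tau^\nu]\le M$ for some $\nu\in(1,2]$, then $\beta Q_t(\beta)\le tM\beta^{\nu-1}$. Theorem 2 therefore recovers the heavy-tail rate of [1, Proposition A.3], up to an iterated logarithm, without knowing $\nu$, $M$ or the horizon.

### 4.2 Attainable Bounds and Optimality

Compatibility is necessary for every surrogate, whether or not it is built from smoothing operators.

**Theorem 3** (Attainable fidelity bounds)**.**

*(a) Suppose each of $I$ lower rules is compatible with each of $J$ upper rules. For every $L>0$, one surrogate satisfies all these rules at level $L$, for all $t$, with probability at least $1-2IJe^{-L}$.*

*(b) Suppose $(f,c)$ and $(h,d)$ are not compatible. There is $\eta\in(0,1)$ with the following property. For every large $L$, there are a horizon $T$ and two i.i.d. two-action instances with the same policies such that every surrogate satisfies*

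$$\mathbb P_1\big(V_T-S_T>F_T[f]+cL\big)+\mathbb P_2\big(S_T-V_T>F_T[h]+dL\big)\ge e^{-(1-\eta)L}.$$

*In both instances, $Q_T(0)=\Theta(L)$.*

A finite collection of rules is thus attainable with failure probability $e^{-L+o(L)}$ exactly when it is pairwise compatible. Part (a) allows adaptive policies, while part (b) uses i.i.d. data. Adaptive sampling therefore does not change which collections are attainable. Applying (a) to the Signed LS pair of Section 3 with $L=\log(2/\delta)$ recovers (1).

**Proposition 1** (Optimality of the constants)**.** *Make any one of the following changes:*

1. *replace $\kappa_\star$ in the bound of Theorem 2 by a smaller positive constant;*
2. *replace $2$ in the bound of Theorem 1 by a smaller positive constant;*
3. *replace $5$ in the bound of Theorem 1 by $4$.*

*Then, for all sufficiently small $\delta$, no surrogate satisfies the resulting guarantee on every instance.*

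*Moreover, for every surrogate and every $\gamma\in(0,1)$, there is an instance with $Q_t(0)=t$ on which, almost surely, $|S_t-V_t|>\gamma\sqrt{2t\log\log t}$ infinitely often.*

### 4.3 Regret Transfer without Tuning

Let $S_t^\circ$ be the surrogate (4) for $f_s=(2/s)g^+_{2/s}$ and $h_s=(2/s)g^-_{2/s}$. Fix a comparator $\widetilde\pi$ satisfying Assumption 1. Quantities with the argument $\widetilde\pi$ use it as the target policy.

**Corollary 2** (Regret transfer)**.** *With probability at least $1-2\delta$, for all $t\ge1$,*

$$V_t(\widetilde\pi)-V_t\le S^\circ_t(\widetilde\pi)-S^\circ_t+\inf_{\beta>0}\Big\{\beta Q_t^+(\beta;\widetilde\pi)+\frac{2\Lambda(\beta)}\beta\Big\}+\inf_{\beta>0}\Big\{\beta Q_t^-(\beta)+\frac{2\Lambda(\beta)}\beta\Big\}.$$

The comparator and the learner each receive their own best level. For nonnegative rewards the last infimum is zero. The bound then has the form of [1, Corollary 1] at the best $\beta$ in hindsight, with $\Lambda(\beta)$ in place of $\log(2/\delta)$.

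## 5 Related Work

**Logarithmic Smoothing.** Sakhi et al. [2] analyze logarithmic smoothing for off-policy evaluation and learning. Haddouche and Sakhi [11] give sequential PAC-Bayes bounds, and Yun et al. [1] treat signed feedback. These bounds are stated for a preselected level. Ryu et al. [6] remove tuning for nonnegative i.i.d. feedback through betting. The leading term of their guarantee is $\sqrt{48\sigma^2\log(\sqrt{\pi(n+1)}/\delta^2)/n}$. Corollary 1 allows signed feedback and changing means, has leading constant $2$, and replaces $\log n$ by an iterated logarithm.

**Confidence Sequences.** Waudby-Smith et al. [12] and Mineiro [13] construct confidence sequences for changing means of unbounded feedback. Like [6], they provide observable confidence limits. Our bounds, like (1), control a point estimate through unobserved conditional moments. Wang and Ramdas [4] use known moment bounds. Ramdas and Martinez-Taboada [14] adapt to the variance with the sharp iterated-logarithm constant, for a constant mean under conditional sub-Gaussianity.

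**Heavy-Tailed Mean Estimation.** Catoni [7] attains the constant $\sqrt2$ with known variance. Lee and Valiant [3] attain it with unknown variance for a fixed i.i.d. sample, which is the closest precedent for Theorem 1. The factor $1/3$ in their estimator suggested our weights $(2/3,1/3)$. Dang et al. [15] study instance optimality up to constants. Van Parys and Zwart [5] derive optimal envelopes and matching two-point exponents by duality for one known moment class. Theorem 3 addresses the simultaneous attainment of many bounds with random penalties.

**Adaptive Estimation of Linear Functionals.** Reducing adaptation to pairs of models is due to earlier work. Cai and Low [16] use it in Gaussian models. Juditsky and Nemirovski [8] combine pairwise affine estimators and prove near-optimality over unions of convex sets. We add the exact criterion (2) for adapted heavy-tailed feedback and verify it for the scale families above.

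## 6 Conclusion

Max–min LS removes the smoothing level from surrogate fidelity. It attains the optimal second-moment constant under adaptive sampling, and it satisfies the Signed LS bound at all levels at the exact price $\kappa_\star$. The best coefficient of $\beta Q_t(\beta)$ in Theorem 1 lies between $4$ and $5$ and remains open. Our results are statistical. The surrogate (4) is not a sum of per-sample losses, and we have not studied it as a training objective.

## References

[1] J. Yun, S. Yoon, B. Baek, M. Song, J. J. Ryu, and K.-S. Jun. Beyond clipping: Signed logarithmic smoothing for policy optimization. *NeurIPS*, 2026.

[2] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

[3] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384, 2020.

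[4] H. Wang and A. Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. arXiv:2202.01250, 2022.

[5] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[6] J. J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. *COLT*, 2025.

[7] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48:1148–1185, 2012.

[8] A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

[9] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2):1055–1080, 2021.

[10] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

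[11] M. Haddouche and O. Sakhi. Sequential off-policy learning with logarithmic smoothing. *AISTATS*, 2026.

[12] I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. arXiv:2210.10768, 2022.

[13] P. Mineiro. A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean. arXiv:2210.11133, 2022.

[14] A. Ramdas and D. Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.

[15] T. Dang, J. C. H. Lee, M. Song, and P. Valiant. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784, 2023.

[16] T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Annals of Statistics*, 33(5), 2005.

## A Proofs and Technical Details

### A.1 Setup and Auxiliary Results

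We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. We apply it first to a single pair of rules, as in [1], and then to a whole scale family.

**Lemma A.1** (One pair)**.** *Suppose (2) holds. Let $\psi(y)=\Phi(B,h(y)+y)$ and $\Psi_t=\sum_{\tau\le t}\psi(Y_\tau)$. For $\ell>0$, with probability at least $1-2e^{-\ell}$, for all $t$,*

$$V_t-\Psi_t\le F_t[f]+A\ell,\qquad\Psi_t-V_t\le F_t[h]+B\ell .$$

*Proof.* Since $\Phi<\infty$, both terms in (2) are finite. If $B>0$, then

$$\mathbb E_{\tau-1}\big[e^{\psi(Y_\tau)/B}\big]=1+\frac{v_\tau+\mathbb E_{\tau-1}[h(Y_\tau)]}B\le\exp\Big(\frac{v_\tau+\mathbb E_{\tau-1}[h(Y_\tau)]}B\Big).$$

Hence $\exp\{(\Psi_t-V_t-F_t[h])/B\}$ is a nonnegative supermartingale, with $e^{-\infty}=0$. The second inequality thus fails with probability at most $e^{-\ell}$. If $B=0$, finiteness gives $\psi(y)=0\le y+h(y)$, and the inequality holds almost surely.

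For the first inequality, use $-\psi(y)\le\Phi(A,f(y)-y)$ and apply the same argument to $\sum_\tau\Phi(A,f(Y_\tau)-Y_\tau)$. □

**Lemma A.2** (All scales)**.** *For any scale family, the surrogate (4) satisfies the following with probability at least $1-\delta$. For all $t\ge1$ and $s>0$,*

$$V_t-S_t\le F_t[f_s]+s\Gamma(s),\qquad S_t-V_t\le F_t[h_s]+s\Gamma(s).$$

Our three families have penalties at most $5|y|$, so $S_t$ is finite on this event. Elsewhere, an infinite value of (4) may be replaced by zero.

*Proof.* We take a union bound over the rounded pairs and then check that $\Gamma$ absorbs the rounding.

For each $j$, apply Lemma A.1 at level $\ell_j$ to all pairs from the grid $\{2^jm/N_j:1\le m\le N_j\}$. The total failure probability is at most

$$\sum_{j\in\mathbb Z}2N_j^2e^{-\ell_j}\le72e^{-9/2}\delta\sum_{j\in\mathbb Z}\frac1{(|j|+8)\log^2(|j|+8)}\le\frac{144e^{-9/2}}{\log7}\,\delta<\delta. \tag{6}$$

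Fix $s,r$. Write $u=\max\{s,r\}$, $w=\min\{s,r\}$, $j=\lceil\log_2u\rceil$ and $i=\lceil\log_2w\rceil$. Since $\lambda_j>2$, we have $\ell_j\le5\lambda_j\le N_j$. Together with $2^j<2u$, this gives

$$(\bar s+\bar r)\ell_j\le(u+w)\ell_j+4u .$$

The map $x\mapsto x+4\log x$ is $3$-Lipschitz on $[2,\infty)$, and $|\lambda_j-\lambda_i|\le(j-i)/8$. Therefore

$$w(\ell_j-\ell_i)\le2u\cdot2^{-(j-i)}\cdot\tfrac38(j-i)\le\tfrac38u .$$

Since $|j|\le|\log_2u|+1$, we have $\ell_j+\frac92\le\Gamma(u)$. Likewise $\ell_i\le\Gamma(w)$. Combining these estimates yields

$$(\bar s+\bar r)\ell_j\le s\Gamma(s)+r\Gamma(r). \tag{7}$$

Outside the failure event, monotonicity of the penalties, $A_{\bar s,\bar r}+B_{\bar s,\bar r}\le\bar s+\bar r$ and (7) give

$$V_t-F_t[f_s]-s\Gamma(s)\le X_t(s,r)\le V_t+F_t[h_r]+r\Gamma(r).$$

The left side does not depend on $r$, and the right side does not depend on $s$. Taking $\sup_s\inf_r$ proves both claims at rational scales. Approximating a real scale from above proves them in general, because the penalties are nonincreasing and $\Gamma$ is continuous. □

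**Lemma A.3** (Confidence levels)**.** *Let $u>0$. Then $\Gamma(s)\le\Lambda(u)$ if $s=\gamma/u$ with $1\le\gamma\le2$, or if $s=\sqrt{u/(\gamma\Lambda(u))}$ with $\gamma\in\{2,4\}$.*

*Proof.* Since $\lambda(u)>2$, we have $\Lambda(u)\le8\lambda(u)$. In both cases, $|\log_2s|\le|\log_2u|+D$ with

$$D=\tfrac12\log_2(32\lambda(u))\le3+3\log\lambda(u).$$

Thus $\lambda(s)\le\lambda(u)+D/9$, and $\Gamma(s)\le\Gamma(u)+D/3\le\Lambda(u)$. □

### A.2 Proofs of Main Results

The families in Theorems 1 and 2 are even and satisfy $f_{us}(uy)=uf_s(y)$. Replacing $y$ by $-y$ in (2) exchanges the two rules. It is therefore enough to check compatibility for $r\le s$ and one value of $s$.

**Proof of Theorem 1.** We use equal weights for nearby scales and weights in the ratio $2:1$ for distant scales.

Let $s=1$ and $r\le1$. If $|y|\ge10$, both penalties equal $5|y|$. Both terms in (2) are then nonnegative for any weights. We may therefore assume $f_1(y)=y^2/2$.

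*Nearby scales: $r\ge1/10$.* Take $A=B=(1+r)/2$. The inequality $\log x\le x-1$ gives

$$k(p)+k(q)=p+q-2-2\log\sqrt{pq}\ge(\sqrt p-\sqrt q)^2 .$$

It suffices to bound the left side of (3) by $A(\sqrt p-\sqrt q)^2$.

If $h_r(y)=y^2/(2r)$, maximizing the quadratic in $y$ bounds it by

$$\frac{(p-q)^2}{2(p+q/r)}\le\frac{1+r}2(\sqrt p-\sqrt q)^2 .$$

Here we used $(\sqrt p+\sqrt q)^2\le(1+r)(p+q/r)$.

If $h_r(y)=5|y|$, the left side of (3) is at most $(p-6q)_+^2/(2p)$. For every real $x$,

$$1-6x^2\le\sqrt{1.1}\,(1-x),$$

because the difference has discriminant $25.1-24\sqrt{1.1}<0$. Taking $x=\sqrt{q/p}$ gives $(p-6q)_+^2/(2p)\le0.55(\sqrt p-\sqrt q)^2$. This suffices because $A\ge0.55$.

*Distant scales: $r<1/10$.* Take $A=2/3$ and $B=1/3$. Now $h_r(y)\ge5\min\{y^2,|y|\}$. Let $P(y)=1-\frac32y+\frac34y^2$, which is at least $1/4$. Condition (2) follows from

$$P(y)^2\big(1+3y+15\min\{y^2,|y|\}\big)\ge1 .$$

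For $y\le-1$, both factors are at least one. For $y\ge1$, the product is at least $19/16$. For $|y|\le1$, put $x=y-4/5$ and expand:

$$\begin{aligned}P(y)^2(1+3y+15y^2)-1&=\tfrac3{16}y^2\big(52-192y+267y^2-171y^3+45y^4\big)\\&=\tfrac3{16}y^2\big[0.16(1-3x)^2+x^2(27.96-27x+45x^2)\big].\end{aligned}$$

The last quadratic has negative discriminant, so the expression is nonnegative. This proves that the penalties form a scale family.

*The deviation bound.* For every $\beta\ge0$, we have $(1+\beta|y|)f_s(y)\le y^2/(2s)+5\beta y^2$. Write $Q=Q_t(\beta)$. On the event of Lemma A.2,

$$|\widehat S_t-V_t|\le\frac Q{2s}+5\beta Q+s\Gamma(s)\quad\text{for all }s>0 .$$

If $0<Q<\infty$, choose $s=\sqrt{Q/(2\Lambda(Q))}$ and apply Lemma A.3. If $Q=0$, let $s\downarrow0$. If $Q=\infty$, then $\beta=0$ and the claimed bound is infinite. □

**Proof of Theorem 2.** We first locate $\kappa_\star$. We then extend the optimal weights in (5) to every pair of scales by a differential inequality.

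*The constant.* Condition (5) is equivalent to

$$\frac{py}{1+y}-2qy\le Ak(p)+Bk(q)\quad\text{for all }y,p,q>0 .$$

Its feasible set is therefore closed. At $(y,p,q)=(7.5,\,5,\,0.035)$, the left side exceeds $3.886$, while $k(p),k(q)<2.391$. Every feasible pair thus has $A+B>3.886/2.391>1.625$.

For the upper bound, take $A=1/\theta$ and $B=1/(2\theta)$ with $0<\theta<1$. Then (5) says that

$$\big(1+(1-\theta)y\big)^2(1+4\theta y)-(1+y)^2=\theta y\big[2-(7\theta-6)y+4(1-\theta)^2y^2\big]$$

is nonnegative. The bracket is a perfect square at $\theta=(6+4\sqrt2)/(7+4\sqrt2)$. Hence the minimum exists and $\kappa_\star\le(15-6\sqrt2)/4<1.629$.

*Compatibility.* Let $(A_0,B_0)$ attain the minimum. Finiteness of the first term of (5) for all $y$ forces $A_0\ge1$. That term is negative, so $B_0>0$.

Normalize $s=\kappa_\star$ and $r=\kappa_\star u$ with $0<u\le1$. The penalties are $f(y)=y^2/(1+|y|)$ and $h(y)=y^2/(u+|y|)$. Choose

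$$A=A_0,\qquad B=B_0+\kappa_\star u,$$

so that $A+B=s+r$.

For $y=-x\le0$, we use $A\ge1$ and $B\ge u$. The left side of (2) is at least

$$\Phi(1,x)+\Phi\Big(u,-\frac{ux}{u+x}\Big)=\Phi(1,x)-\Phi(u,x)\ge0 .$$

Now fix $y>0$ and let $z=-\Phi(A_0,-y/(1+y))$. Since $A_0\ge1$, we have $0<z\le\log(1+y)\le y$. Define $H(B)=B(e^{z/B}-1)-z$. Condition (2) at $y$ is equivalent to

$$D(u):=y-z+\frac{y^2}{u+y}-H(B_0+\kappa_\star u)\ge0 .$$

By (5), $D(0)\ge0$. With $w=z/(B_0+\kappa_\star u)$,

$$D'(u)=\kappa_\star\big(1+(w-1)e^w\big)-\Big(\frac y{u+y}\Big)^2 .$$

We claim that $D'(u)\ge0$ whenever $D(u)<0$. This is immediate if $w\ge1$. If $w<1$ and $D(u)<0$, then $z\le y$ gives

$$\frac y{u+y}\le\frac{H(B_0+\kappa_\star u)}z=\frac{e^w-1-w}w\le(e-2)w\le\frac34w .$$

Also $1+(w-1)e^w=\int_0^wxe^x\,dx\ge w^2/2$. The claim follows from $\kappa_\star/2>9/16$.

Suppose $D(u_1)<0$ for some $u_1>0$. Then $D$ would be nondecreasing between its last zero before $u_1$ and $u_1$, which is impossible. Hence $D\ge0$, and the penalties form a scale family.

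*The deviation bound.* At $s=\kappa_\star/\beta$, we have $f_s=\beta g_\beta$. Lemmas A.2 and A.3 complete the proof. □

**Proof of Corollary 1.** We control the bounded part and the excess at a common scale.

Let $Z_\tau=Y_\tau-U_\tau$. Since $|v_\tau|\le1$, we have $Z_\tau(U_\tau-v_\tau)\ge0$. It follows that

$$\operatorname{Var}_{\tau-1}(U_\tau)+\mathbb E_{\tau-1}[Z_\tau^2]\le\operatorname{Var}_{\tau-1}(Y_\tau). \tag{8}$$

Put $M_t=\sum_{\tau\le t}(U_\tau-\mathbb E_{\tau-1}U_\tau)$ and $\Sigma_t=\sum_{\tau\le t}\operatorname{Var}_{\tau-1}(U_\tau)$. The increments of $M_t$ are bounded by $2$. For $0<\theta<3/2$, the Bernstein processes

$$\exp\Big\{\pm\theta M_t-\frac{\theta^2\Sigma_t}{2(1-2\theta/3)}\Big\}$$

are therefore supermartingales ([10]; see also [1, Appendix A.3]).

For each $j$ and each point $\bar s$ of the $j$-th grid, apply Ville's inequality at level $\ell_j$ with $\theta=1/(\bar s+2/3)$. By (6), the total failure probability is below $\delta$. Given $s>0$, round it up in the grid $j=\lceil\log_2s\rceil$. Then $\bar s\ell_j\le s(\ell_j+2)$, so

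$$|M_t|\le\frac{\Sigma_t}{2\bar s}+\Big(\bar s+\frac23\Big)\ell_j\le\frac{\Sigma_t}{2s}+\Big(s+\frac23\Big)\Gamma(s).$$

Add the bound of Lemma A.2 for the sequence $Z_\tau$, using $f_s(y)\le y^2/(2s)$ and (8). With probability at least $1-2\delta$, for all $t$ and $s$,

$$|\check S_t-V_t|\le\frac{W_t}{2s}+\Big(2s+\frac23\Big)\Gamma(s).$$

Choose $s=\sqrt{W_t/(4\Lambda(W_t))}$ and apply Lemma A.3. □

**Proof of Corollary 2.** Given $s,r$, take $A=B=(s+r)/2$ and $\beta_0=1/A$. Then $f_s\ge\beta_0g^+_{\beta_0}$ and $h_r\ge\beta_0g^-_{\beta_0}$. For these smaller penalties, the two terms in (2) are $-\psi_{\beta_0}(y)$ and $\psi_{\beta_0}(y)$. Hence $(f_s,h_s)$ is a scale family.

Lemmas A.2 and A.3 at $s=2/\beta$ bound $V_t(\widetilde\pi)-S_t^\circ(\widetilde\pi)$ by the first infimum and $S_t^\circ-V_t$ by the second. Each bound fails with probability at most $\delta$. Adding them proves the claim. □

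### A.3 Proofs for Attainability and Optimality

**Proof of Theorem 3(a).** Let $\Psi_t^{ij}$ and $A_{ij}$ be the sum and first weight for the rules $(f_i,c_i)$ and $(h_j,d_j)$. Put $X_t^{ij}=\Psi_t^{ij}+(A_{ij}-c_i)L$. By Lemma A.1, with probability at least $1-2IJe^{-L}$,

$$V_t-F_t[f_i]-c_iL\le X_t^{ij}\le V_t+F_t[h_j]+d_jL\quad\text{for all }i,j,t .$$

Thus $S_t=\max_i\min_jX_t^{ij}$ satisfies every rule. □

**Proof of Theorem 3(b).** We extract at most two feedback values that witness the failure of (3). We then make these values rare rewards and apply Le Cam's two-point method.

*A finite witness.* Let $C=c+d$ and $G(y,p,q)=p(y-f(y))-q(y+h(y))$. For each $(y,p,q)$, the set of $\alpha\in[0,1]$ satisfying

$$G(y,p,q)\le C\big[\alpha k(p)+(1-\alpha)k(q)\big]$$

is a compact interval, possibly empty. By incompatibility, these intervals have no common point. Hence two of them, indexed by $(y_i,p_i,q_i)$ for $i=1,2$, have no common point. The minimax theorem for $2\times2$ games gives weights $n_i\ge0$ with

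$$\bar G:=\sum_in_iG(y_i,p_i,q_i)>CK,\qquad K:=\max\Big\{\sum_in_ik(p_i),\ \sum_in_ik(q_i)\Big\}.$$

The inequality is strict and homogeneous, so we may take the $n_i$ to be positive integers.

Discard any index with $y_i=0$. If $y_1=y_2$, merge the two indices by adding their weights and taking weighted averages of the $p_i$ and of the $q_i$. These operations preserve $\bar G$. They do not increase $K$, because $k$ is nonnegative and convex. Since $\bar G>0$, one or two distinct nonzero values remain.

Choose $K'>K$ with $CK'<\bar G$, and choose $0<\eta<1-K/K'$. Let $N=\lceil L/K'\rceil$, so that $N\bar G>CL$.

*The instances.* Fix $M\ge\max\{2,\max_i|y_i|\}$. There is a single context. The target always plays action $1$, and the behavior policy plays it with probability $1/M$. Action $0$ pays zero. In the first instance, action $1$ pays $y_i/M$ with probability $MNn_ip_i/T$ for each $i$, and pays zero otherwise. The second instance uses $q_i$ in place of $p_i$.

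For large $T$, both instances are well defined and satisfy Assumptions 1 and 2. The feedback equals $y_i$ with probability $Nn_ip_i/T$ or $Nn_iq_i/T$, respectively. Hence $Q_T(0)=\Theta(L)$ in both, and

$$\big(V_T^{(1)}-F_T^{(1)}[f]-cL\big)-\big(V_T^{(2)}+F_T^{(2)}[h]+dL\big)=N\bar G-CL>0 .$$

No value of $S_T$ can satisfy both the lower rule in the first instance and the upper rule in the second. The sum of the two failure probabilities is therefore at least $\sum_\omega\min\{\mathbb P_1(\omega),\mathbb P_2(\omega)\}$, where $\omega$ ranges over complete logs.

*The overlap.* Let $\mathcal E$ be the event that each $y_i$ occurs exactly $Nn_i$ times. The action sequence has the same law in both instances. Given that sequence, all logs in $\mathcal E$ are equally likely within each instance. The overlap is thus at least

$$\mathbb E\big[\min\{\mathbb P_1(\mathcal E\mid a_{1:T}),\ \mathbb P_2(\mathcal E\mid a_{1:T})\}\big].$$

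Let $T\to\infty$ with $N$ fixed. The frequency of action $1$ tends to $1/M$ in probability. The conditional counts converge to independent Poisson variables with means $Nn_ip_i$ or $Nn_iq_i$. For an integer $m\ge1$, the bound $m!\le e\sqrt m\,(m/e)^m$ gives

$$\mathbb P\big(\mathrm{Poisson}(mp)=m\big)\ge\frac{e^{-mk(p)}}{e\sqrt m}.$$

By bounded convergence, for large $T$ the overlap is at least $\frac12e^{-NK}\prod_i(e\sqrt{Nn_i})^{-1}$. This equals $\exp\{-LK/K'-O(\log L)\}$, which exceeds $e^{-(1-\eta)L}$ for large $L$. □

**Proof of Proposition 1.** Each modified guarantee implies an incompatible pair of rules.

1. Suppose Theorem 2 held with $\kappa<\kappa_\star$. Taking $\beta=1$ gives the lower rule $(g_1,\kappa)$ at level $\Lambda(1)$. Letting $\beta\to\infty$ gives the upper rule $(|y|,0)$, since $\beta g_\beta(y)\le|y|$. For $y>0$, condition (2) for this pair is (5). The pair is therefore incompatible.

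2. Suppose $2$ were replaced by $\gamma<2$. At $\beta=0$, the inequality $\sqrt{\gamma Q\Lambda}\le Q/2+\gamma\Lambda/2$ gives the rule $(y^2/2,\gamma/2)$ in both directions, at level $\Lambda(Q_T(0))$. Substituting $(y,p,q)=(x,1+x,1-x)$ in (3) gives $x^2\le\gamma x^2/2+O(x^3)$. This fails for small $x>0$.

3. Suppose $5$ were replaced by $4$. Taking $\beta=0$ gives the lower rule $(y^2/2,1)$ at level $\Lambda(Q_T(0))$. As $\beta\to\infty$, we have $Q_T(\beta)\to0$, which gives the upper rule $(4|y|,0)$. At $(y,p,q)=(0.9,\,4,\,0.08)$, the left side of (3) is $1.62$, whereas $k(p),k(q)<1.614$.

In each case, apply Theorem 3(b) with $L$ defined by $e^{-(1-\eta)L}=3\delta$. Since $Q_T(0)=\Theta(L)$, all the levels above equal $(1-\eta)L+O(\log L)$. They are at most $L$ for small $\delta$. The modified guarantee would then bound the sum of the two failure probabilities by $2\delta$, contradicting the lower bound $3\delta$.

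*The iterated logarithm.* We hide an independent sign in each of a sequence of blocks. Fix $\gamma'\in(\gamma,1)$. Block $m\ge2$ has length $n_m=m!$ and ends at time $t_m\sim n_m$. In this block both policies play action $m$. Its rewards are independent, take values $\pm1$, and have mean $\sigma_m\epsilon_m$, where

$$\sigma_m\in\{-1,1\},\qquad\epsilon_m=\gamma'\sqrt{2\log m/n_m}<1 .$$

Then $Q_t(0)=t$. The latest block dominates the cumulative mean, so

$$V_{t_m}=(1+o(1))\,\sigma_m\gamma'\sqrt{2t_m\log\log t_m}.$$

If the error is eventually at most $\gamma\sqrt{2t\log\log t}$, then $\operatorname{sgn}S_{t_m}=\sigma_m$ for all large $m$.

Draw the signs independently and uniformly. Let $e_m$ be the Bayes error for guessing $\sigma_m$ from its block. Relative to fair rewards, a block with sum $Z$ has likelihood ratio

$$(1-\epsilon_m^2)^{n_m/2}\Big(\frac{1+\epsilon_m}{1-\epsilon_m}\Big)^{\sigma_mZ/2}.$$

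Under fair rewards, Chebyshev's inequality gives $|Z|\le2\sqrt{n_m}$ with probability at least $3/4$. Hence

$$e_m\ge\frac38(1-\epsilon_m^2)^{n_m/2}\Big(\frac{1-\epsilon_m}{1+\epsilon_m}\Big)^{\sqrt{n_m}}=m^{-\gamma'^2-o(1)},$$

and $\sum_me_m=\infty$.

The pairs consisting of a sign and its block are independent. Any procedure, even one that sees the entire log, therefore guesses all signs from $m_0$ onward with probability at most $\prod_{m\ge m_0}(1-e_m)=0$. A union bound over $m_0$ and Fubini's theorem give a fixed sign sequence for which eventual correctness has probability zero. This sequence defines the required instance. □
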